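# Accelerated Learning under Arbitrary Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental, asynchronous and federated methods minimize a sum of local risks while only some of the agents respond in each round. Their guarantees depend on summaries of the participation pattern, such as the longest absence, and the best accuracy that a given pattern permits has not been known. This paper determines that accuracy for smooth convex risks, for every pattern and up to a universal constant. The answer is the value of an explicit convex program over the gaps between consecutive appearances of the agents. A single-loop accelerated method attains it with one gradient per appearance, and loses only a logarithmic factor when the pattern is not known in advance. The matching lower bound covers randomized methods and, unless one agent dominates, any number of local steps. For regularized risks, the optimal exponent of linear convergence is also determined up to a constant. As one consequence, the optimal running time with agents of unequal speeds is governed by the root mean square of their computation times.

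## I. Introduction and Motivation

Many learning systems minimize a sum of risks held by agents that are not always available. Devices disconnect, processors run at different speeds, and the server has little control over who responds.

Two strategies are common. The server can reuse the last gradient received from each absent agent, as in the incremental aggregated gradient method [1], [2] and its asynchronous and federated relatives [3]–[5]. For smooth convex risks, this gives an error of order $\tau/T$ after $T$ rounds when no absence is longer than $\tau$ [3]. Alternatively, the server can wait for all agents and run Nesterov's method [6], which gives order $\tau^2/T^2$. Gradient sliding [7] does better when the risk has two terms that are evaluated at two fixed frequencies. It can be nested to handle more terms, at the price of a constant factor per level [8], but it does not cover patterns in which the identity of the slow agents changes.

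Lower bounds are available for particular settings. These include incremental access to equally smooth terms [9], a fixed delay [10], dependency graphs in which all queries concern the same risk [11], and Markov sampling [12]. For nonconvex risks, optimal time complexities are derived in [13], [14], where the noise-free term is governed by the slowest agent. To our knowledge, no matching bounds exist for a general pattern of participation by convex agents.

This paper provides such bounds. First, it gives an accelerated method that never waits for an absent agent. Second, it shows that the method is optimal for each individual pattern, with no loss that depends on the number of agents, their smoothness constants, or the horizon.

We now fix the model. There are $N$ agents, and the goal is to approach

$$
w^\star\in\arg\min_{w\in\mathcal B}\;J(w),\qquad J(w)\triangleq\sum_{i=1}^N J_i(w),\qquad \mathcal B\triangleq\{w\in\mathbb R^d:\|w\|\le R\}.
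$$

**Assumption 1 (Local risks).** Each $J_i:\mathbb R^d\to\mathbb R$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$. We write $L=\sum_iL_i$. The constants $L_i$ and $R$ are known.

A *schedule* is a sequence $S=(S_0,\ldots,S_{T-1})$ of sets of agents. We take $S_0$ to contain all agents, since an agent that has never reported could hide any linear term. In round $t$, a method selects a point of $\mathcal B$ for each $i\in S_t$, using earlier answers and its own randomness. It receives the value and gradient of $J_i$ at that point. After the last round it outputs $w_T\in\mathcal B$. The minimax error of the schedule is

$$
\mathcal E(S)\triangleq\inf_{\text{methods}}\ \sup_{d,\,J_1,\ldots,J_N}\ \mathbb E\,J(w_T)-J(w^\star).
$$

List the rounds $0=t_0<t_1<\cdots$ in which agent $i$ appears, and append $T$ to the list. The integer intervals $(t_{k-1},t_k]$ are the *gaps* of agent $i$. They partition $\{1,\ldots,T\}$, and $I_i(t)$ denotes the one containing $t$. A sum over $I$ runs over all gaps of all agents, with $L_I=L_i$ when $I$ belongs to agent $i$. For a vector $a$ we write $a(I)=\sum_{t\in I}a_t$. Define

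$$
V\triangleq\min\Big\{\sum_I L_I\,p(I)^3\;:\;p\ge0,\ \sum_{t=1}^Tp_t=1\Big\}. \tag{1}
$$

The main result, proved in Theorems 1 and 2, is that every schedule satisfies

$$
\boxed{\ \tfrac1{100}\,R^2V\;\le\;\mathcal E(S)\;\le\;59\,R^2V.\ } \tag{2}
$$

Under full participation $V=L/T^2$, and (2) is the classical accelerated rate.

## II. Accelerated Gradient with Deferred Corrections (AGDC)

The method uses weights $\alpha_t\ge0$ with $A_t=A_{t-1}+\alpha_t$, deposits $d_{i,t}\ge0$, and total masses $\Gamma_t\ge0$. These parameters are specified in Theorem 1. The symbol $\Pi$ denotes projection onto $\mathcal B$.

---

**AGDC**

**Initialization:** $w_0=0$ and $y=0$. For every $i$, set $h_i=\nabla J_i(0)$ and $(M_i,y_i,\beta_i)=(0,0,0)$.

**Repeat** for $t=1,\ldots,T$:

1. If $\alpha_t=0$, set $w_t=w_{t-1}$ and go to step 3. Otherwise compute
$$
z_t=\Pi\left[\frac{y-\alpha_t\sum_ih_i}{\Gamma_t-\sum_iM_i}\right],\qquad w_t=\frac{A_{t-1}w_{t-1}+\alpha_tz_t}{A_t}.
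$$
2. For every $i$, add $(d_{i,t},\,d_{i,t}z_t,\,\alpha_t)$ to $(M_i,y_i,\beta_i)$. Then set $y\leftarrow(\Gamma_t-\sum_iM_i)\,z_t$.
3. If $t<T$, then for each $i\in S_t$ obtain $g=\nabla J_i(w_t)$ and set
$$
y\leftarrow y+y_i-\beta_i(g-h_i),\qquad h_i\leftarrow g,\qquad (M_i,y_i,\beta_i)\leftarrow(0,0,0).
$$

**End**

---

### A. Operation of the Algorithm

All variables reside at the server, which stores $2N+O(1)$ vectors. It is helpful to regard the inverse step-size as a mass located at the current point $z_t$. In each round, a parcel of mass $d_{i,t}$ is split off and left at $z_t$ in the account of agent $i$. The remaining free mass continues to move under the stored gradients.

When agent $i$ returns, the server learns the error $g-h_i$ in the gradient it has been using. It charges this error to the parcels in the account, by moving the parcel of round $r$ through $-\alpha_r(g-h_i)/d_{i,r}$. The parcels then rejoin the free mass. Step 3 performs these operations in aggregate.

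Each correction is thus applied at the point where the stale gradient was used. Its cost does not depend on how far other agents have moved the iterate in the meantime. This is what allows many time scales to coexist without a loss per scale.

Acceleration by averaging and gradient prediction is due to [15]–[17], and the connection between delay and prediction is developed in [18]. Delayed proximal centers are used in [19] to accommodate dual blocks with different fixed periods. The new ingredients here are the parcel accounting and the choice of weights.

### B. Properties of the Schedule

The value $V$ can be tracked causally. Let $\ell_i(t)$ be the last round before $t$ in which agent $i$ appeared. Starting from $c_0=0$, define the *clock* $c_t\ge c_{t-1}$ by

$$
\sum_{i=1}^NL_i\,\theta_{i,t}^2=1,\qquad \theta_{i,t}\triangleq c_t-c_{\ell_i(t)}. \tag{3}
$$

The clock advances until the weighted mean-square age of the stored gradients reaches a fixed level. It depends only on $S_0,\ldots,S_{t-1}$.

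**Lemma 1 (Properties of $V$).** Every minimizer $p$ of (1) satisfies

$$
\sum_iL_i\,p(I_i(t))^2=V\qquad\text{whenever }p_t>0. \tag{4}
$$

The clock is well defined, and its increments $a_t=c_t-c_{t-1}$ satisfy

$$
\sum_IL_I\,a(I)^3\le3c_T,\qquad \frac1{9c_T^2}\le V\le\frac3{c_T^2}. \tag{5}
$$

**Proof:** See Appendix A. ∎

### C. Convergence Analysis

For later use we allow a regularizer and write $J_\nu(w)=J(w)+\frac\nu2\|w\|^2$, with $\nu\ge0$. We call the parameters *admissible* if two conditions hold:

- $\Gamma_t-\Gamma_{t-1}\ge\nu\alpha_t$ for all $t$.
- Whenever $\alpha_t>0$, all $d_{i,t}$ are positive and $\sum_iM_i\le\Gamma_t$ after step 2.

The second condition makes the denominator in step 1 positive. For a gap $I=(s,t]$ of agent $i$, let

$$
\delta_I\triangleq\nabla J_i(w_t)-\nabla J_i(w_s),\qquad \rho_I\triangleq\sum_{r\in I:\,\alpha_r>0}\frac{\alpha_r^2}{d_{i,r}}.
$$

Let $\Delta_I$ be $\nabla J_i(w_t)$ minus the stored gradient used during $I$. In the listing above, $\Delta_I=\delta_I$.

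**Lemma 2 (Energy inequality).** Suppose the parameters are admissible, and let $\mathcal B$ be either the ball or $\mathbb R^d$. For every $v\in\mathcal B$,

$$
\begin{aligned}
A_T\big(J_\nu(w_T)-J_\nu(v)\big)\le{}&A_0\big(J_\nu(0)-J_\nu(v)\big)+\frac{\Gamma_T-\nu(A_T-A_0)}2\|v\|^2\\
&+\sum_{I=(s,t]}\Big(\frac{\rho_I}2\|\Delta_I\|^2-\frac{A_s}{2L_I}\|\delta_I\|^2\Big).
\end{aligned} \tag{6}
$$

**Proof:** See Appendix B. ∎

Cubic weights turn the last sum into the objective of (1).

**Lemma 3 (Cubic weights).** Let $\nu=0$ and let $\mathcal B$ be the ball. For any $a\ge0$, set $c_t=a_1+\cdots+a_t$ and $A_t=c_t^3$. If the parameters are admissible and $L_I\rho_I\le A_t$ for every gap $I=(s,t]$, then

$$
c_T^3\big(J(w_T)-J(w^\star)\big)\le R^2\Big(\frac{\Gamma_T}2+54\sum_IL_I\,a(I)^3\Big). \tag{7}
$$

**Proof:** See Appendix C. ∎

**Theorem 1 (Convergence of AGDC).** Let Assumption 1 hold, and use the cubic weights of Lemma 3.

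(a) *Known schedule.* Take $a=p$, a minimizer of (1), with $d_{i,t}=9L_i\,a_t\,a(I_i(t))$ and $\Gamma_t=9V$. Then

$$
J(w_T)-J(w^\star)\le59R^2V.
$$

(b) *Unknown schedule.* Take the clock (3), let $\lambda=\ln(1+\sqrt N)$, and set

$$
d_{i,t}=9\lambda L_i\,c_t\,a_t\big(\theta_{i,t}+(NL_i)^{-1/2}\big),\qquad \Gamma_t=18\lambda c_t.
$$

Then, for all schedules and all $T\ge1$ simultaneously,

$$
J(w_T)-J(w^\star)\le\frac{(9\lambda+162)R^2}{c_T^2}=O(\lambda R^2V).
$$

(c) *Late replies.* Suppose that, after round 0, the gradient requested at one appearance of an agent arrives only at its next appearance. A modification of AGDC achieves $O(R^2V)$ for a known schedule and $O(\lambda R^2V)$ for an unknown one.

**Proof:** See Appendix D. ∎

**Remark.** The method is deterministic. Part (b) therefore remains valid when an adversary selects $S_t$ after seeing the iterates.

## III. Matching Lower Bound

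The hard instances have one coordinate per round. Given masses $m_0,\ldots,m_T>0$, write $x\in\mathbb R^{T+1}$ as $x_t=\sqrt{m_t}\,u_t$. For a *block* $K$ of consecutive coordinates, define

$$
D_K(x)\triangleq\min_{b\in\mathbb R}\sum_{t\in K}m_t(u_t-b)^2.
$$

This is the squared distance from $(x_t)_{t\in K}$ to the line spanned by $(\sqrt{m_t})_{t\in K}$. Agent $i$ holds a convex source term $\sigma_i$ and a family $\mathcal K_i$ of blocks:

$$
J_i(x)=\sigma_i(x_0)+\frac{L_i}4\sum_{K\in\mathcal K_i}D_K(x). \tag{8}
$$

In the basic construction, the blocks of an agent are its closed gaps $\bar I=\{s,\ldots,t\}$, where $I=(s,t]$. The classical chain [6], [20] couples only neighboring coordinates. Here an agent couples all the coordinates that are discovered while it is away. Agents with different time scales then act on the same coordinates, and their contributions add.

The first lemma connects such instances to the program (1).

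**Lemma 4 (Extracting weights).** Let $\chi\ge0$ be even and convex. Let $u_0,\ldots,u_T$ and $\{b_I\}$ be real numbers with $u_0>u_T$, and suppose that

$$
\sum_iL_i\,\chi\big(y-b_{I_i(t)}\big)\le q\qquad\text{for } y\in\{u_{t-1},u_t\},\quad t=1,\ldots,T. \tag{9}
$$

Then there is $a\ge0$ with $\sum_ta_t=u_0-u_T$ such that

$$
\sum_IL_I\int_{-a(I)/2}^{a(I)/2}\chi(y)\,dy\le q\sum_ta_t.
$$

**Proof:** See Appendix E. ∎

The second lemma hides the last coordinate from an arbitrary method. It follows the flattening and random rotation technique of [9], [11]. We say that a method uses *local steps* if each agent in $S_t$ receives all earlier answers and then queries its own risk several times, adaptively.

**Lemma 5 (Hiding the last coordinate).** Suppose that, for all $t$ and $i\in S_t$, every block of agent $i$ lies in $\{0,\ldots,t\}$ or in $\{t,\ldots,T\}$. Fix $\eta>0$, replace each $D_K$ by $(\sqrt{D_K}-\eta)_+^2$, and substitute $x=U^{\mathsf T}w$. Consider a randomized method whose number of queries, and the norms of whose queries and output, are bounded independently of $d$. Then there exist $d$ and $U\in\mathbb R^{d\times(T+1)}$ with orthonormal columns for which the output satisfies $|x_T|\le\eta$ with probability at least $1-\eta$.

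The conclusion also holds with local steps, provided that no agent in $S_t$ holds both a block containing $\{t-1,t\}$ and a block containing $\{t,t+1\}$. For this purpose, a nonzero source term counts as the block $\{-1,0\}$.

**Proof:** See Appendix F. ∎

**Theorem 2 (Optimality for every schedule).** For every schedule and all $L_1,\ldots,L_N>0$, it holds that $\mathcal E(S)\ge R^2V/100$. If $\max_iL_i\le2L/3$, then methods with any fixed number of local steps have worst-case expected error at least $R^2V/1500$.

**Proof:** See Appendix G. ∎

**Remark.** Some condition is needed for the second statement, because a single agent can minimize its own risk by local steps. The stated condition holds whenever $N\ge2$ and the constants $L_i$ are equal.

## IV. Linear Convergence and Applications

### A. Regularized Risks

Now let $\nu>0$ and minimize $J_\nu$ over $\mathbb R^d$. This covers sums of strongly convex risks, after their quadratic parts are collected into the regularizer. The counterpart of (1) is

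$$
\Lambda\triangleq\max_{a\ge0}\Big\{\sum_ta_t-\frac1\nu\sum_IL_I\,\phi\big(a(I)\big)\Big\},\qquad \phi(b)\triangleq2(\sinh b-b). \tag{10}
$$

The *relative error* is $\mathbb E J_\nu(w_T)-\min J_\nu$ divided by $J_\nu(0)-\min J_\nu$.

**Theorem 3 (Optimal linear rate).** For every known schedule, AGDC with suitable parameters has relative error at most $2e^{-\Lambda}$. Conversely, consider any randomized method whose queries and output have norm at most $Q\|\nabla J(0)\|$, for some $Q$ independent of $d$. Its worst-case relative error is at least $e^{-20\Lambda-5}$.

**Proof:** See Appendix H. ∎

**Remark.** AGDC satisfies the norm condition, since it uses gradients only through $\nabla J(0)$ and through differences of gradients of the same agent.

If $\min_iL_i\ge\nu$, then $0.6\sqrt{\nu/V}\le\Lambda\le\frac23\sqrt{\nu/V}$. The upper bound follows from $\phi(b)\ge b^3/3$. For the lower bound, take $a=p\sqrt{\nu/V}$. By (4) we have $a(I)\le1$, and $\phi(b)\le0.4b^3$ on $[0,1]$.

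### B. Comparison on an Irregular Schedule

Let $L_i=L/N$, and divide the horizon into windows of $\tau$ rounds. In each window one agent appears only in the last round, while the others appear in every round. The absent agent may change from window to window.

Uniform weights give $V\le L(1+\tau^2/N)/T^2$. Jensen's inequality gives both $V\ge L/T^2$ and $V\ge L\tau^2/(NT^2)$. Table I compares the resulting guarantees. For $\tau\ge\sqrt N$, the improvement over waiting is of order $N$.

*Table I. Error in units of $LR^2$, up to universal constants.*

| Method | Error |
|---|---|
| Aggregated gradient [3] | $\tau/T$ |
| Nesterov's method, waiting for all agents | $\tau^2/T^2$ |
| AGDC, unknown schedule | $\lambda(1+\tau^2/N)/T^2$ |
| AGDC, known schedule | $(1+\tau^2/N)/T^2$ |
| Lower bound | $(1+\tau^2/N)/T^2$ |

### C. Unequal Speeds and Gradient Budgets

**Corollary 1 (Time complexity).** Suppose the agents work in parallel, agent $i$ needs $\tau_i$ seconds per query, and communication is instantaneous. For $H\ge2\max_i\tau_i$, the minimax error of randomized methods after $H$ seconds is

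$$
\Theta\Big(\frac{R^2}{H^2}\sum_iL_i\tau_i^2\Big).
$$

**Corollary 2 (Gradient budgets).** Among methods that query $J_i$ at most $K_i\ge1$ times, in a deterministic order fixed in advance, the minimax error is

$$
\Theta\Big(R^2\sum_iL_i/K_i^2\Big).
$$

**Proof:** See Appendix I for both statements. ∎

For $L_i=L/N$ and small $\epsilon$, Corollary 1 shows that the optimal time to reach error $\epsilon$ is of order $R\sqrt{L/\epsilon}$ times the root mean square of the $\tau_i$.

Corollary 2 determines how far gradient sliding extends. Suppose $\epsilon\le R^2\min_iL_i$. The separated budgets $K_i=\lceil CR\sqrt{L_i/\epsilon}\,\rceil$ suffice with $C=O(\sqrt N)$. This order of $C$ is also necessary, however widely the constants $L_i$ are spaced.

## V. Discussion and Future Work

The programs (1) and (10) describe what a schedule permits when the risks are chosen with knowledge of that schedule. This is the appropriate model when availability is periodic, planned, or related to the data. If the agents are sampled at random and independently of the risks, variance reduction can do better in expectation [9], [21].

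Several questions remain. We do not know whether the factor $\ln(1+\sqrt N)$ in Theorem 1(b) is necessary. Theorem 3 has been proved only for known schedules. The lower bounds use high dimension and bounded queries, and the upper bounds use exact gradients. The numerical constants have not been optimized.

## Appendix A: Proof of Lemma 1

The partial derivative of the objective in (1) with respect to $p_t$ is $3\sum_iL_ip(I_i(t))^2$. At a minimizer it takes a common value on the support of $p$. Multiplying by $p_t$ and summing shows that this value is $3V$, which is (4).

The left side of (3) is continuous, increasing and unbounded as a function of $c_t\ge c_{t-1}$. At $c_t=c_{t-1}$ it equals zero if $t=1$. If $t>1$ it is at most one there, because $\ell_i(t-1)\le\ell_i(t)\le t-1$. Hence $c_t$ exists and is unique.

For a gap $I$ of agent $i$, telescoping gives

$$
a(I)^3=\sum_{r\in I}\big(\theta_{i,r}^3-(\theta_{i,r}-a_r)^3\big)\le3\sum_{r\in I}a_r\theta_{i,r}^2.
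$$

Multiplying by $L_i$, summing over gaps, and using (3) proves the first inequality in (5). Substituting $a/c_T$ into (1) then gives $V\le3/c_T^2$. Finally, for a minimizer $p$, Hölder's inequality yields

$$
1=\sum_tp_t\sum_iL_i\theta_{i,t}^2\le\sum_IL_I\,p(I)\,a(I)^2\le V^{1/3}(3c_T)^{2/3}. \tag{11}
$$

This is the remaining inequality. ∎

## Appendix B: Proof of Lemma 2

Rounds with $\alpha_r=0$ are omitted from sums that involve $z_r$. Consider a gap $I=(s,t]$ of agent $i$, and let $g_I=\nabla J_i(w_t)$. Convexity and smoothness give [6, Theorem 2.1.5]

$$
\begin{aligned}
J_i(v)&\ge J_i(w_t)+\langle g_I,v-w_t\rangle,\\
J_i(w_s)&\ge J_i(w_t)+\langle g_I,w_s-w_t\rangle+\frac{\|\delta_I\|^2}{2L_i}.
\end{aligned}
$$

Multiply these by $\alpha(I)$ and $A_s$, respectively, and use $A_tw_t-A_sw_s=\sum_{r\in I}\alpha_rz_r$. The result is

$$
A_tJ_i(w_t)-A_sJ_i(w_s)-\alpha(I)J_i(v)\le\sum_{r\in I}\alpha_r\langle g_I,z_r-v\rangle-\frac{A_s}{2L_i}\|\delta_I\|^2.
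$$

Sum over all gaps, and note that $A_T\|w_T\|^2\le\sum_r\alpha_r\|z_r\|^2$. It remains to prove

$$
\begin{aligned}
&\sum_I\sum_{r\in I}\alpha_r\langle g_I,z_r-v\rangle+\frac\nu2\sum_r\alpha_r\big(\|z_r\|^2-\|v\|^2\big)\\
&\qquad\le\frac{\Gamma_T-\nu(A_T-A_0)}2\|v\|^2+\sum_I\frac{\rho_I}2\|\Delta_I\|^2.
\end{aligned} \tag{12}
$$

Assign energy $\frac M2\|z-v\|^2$ to a parcel of mass $M$ at position $z$. Splitting a parcel preserves energy. By Jensen's inequality, merging parcels at their center of mass does not increase it.

The state consists of one free parcel, whose mass times position is $y$, and the deposited parcels that have not yet been returned. Initially there is only the free parcel, with mass $\Gamma_0$ at the origin. We follow the total energy through round $t$.

*Adding mass.* Merge a new parcel of mass $\Gamma_t-\Gamma_{t-1}-\nu\alpha_t$, placed at the origin, into the free parcel. This leaves $y$ unchanged and raises the energy by at most that mass times $\|v\|^2/2$. Let $M$ and $\bar z$ be the resulting mass and position, so that $y=M\bar z$.

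*Step 1.* Let $h=\sum_ih_i$. The point $z_t$ minimizes

$$
\alpha_t\langle h,z\rangle+\frac{\nu\alpha_t}2\|z\|^2+\frac M2\|z-\bar z\|^2
$$

over $\mathcal B$. This function is $(M+\nu\alpha_t)$-strongly convex, so

$$
\alpha_t\langle h,z_t-v\rangle+\frac{\nu\alpha_t}2\big(\|z_t\|^2-\|v\|^2\big)\le\frac M2\|\bar z-v\|^2-\frac{M+\nu\alpha_t}2\|z_t-v\|^2. \tag{13}
$$

The right side is the decrease in energy when the free parcel is replaced by mass $M+\nu\alpha_t$ at $z_t$.

*Step 2.* Parcels of mass $d_{i,t}$ are split off at $z_t$. Admissibility guarantees that enough free mass is available.

*Step 3.* When a gap $I$ of agent $i$ is settled, its parcel from round $r$ moves from $z_r$ to $z_r'=z_r-\alpha_r\Delta_I/d_{i,r}$. Expanding the square gives

$$
\alpha_r\langle\Delta_I,z_r-v\rangle=\frac{d_{i,r}}2\big(\|z_r-v\|^2-\|z_r'-v\|^2\big)+\frac{\alpha_r^2}{2d_{i,r}}\|\Delta_I\|^2. \tag{14}
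$$

Merging the moved parcels into the free parcel adds $y_i-\beta_i\Delta_I$ to $y$, as in the listing. For the analysis only, settle all remaining gaps in the same way after round $T$.

Now add all instances of (13) and (14). The stored gradient used during $I$, plus $\Delta_I$, equals $g_I$. The left sides therefore sum to the left side of (12). Since the final energy is nonnegative, the decreases in energy sum to at most the initial energy plus the added energy. That amount is $\frac12(\Gamma_T-\nu(A_T-A_0))\|v\|^2$, which proves (12). ∎

## Appendix C: Proof of Lemma 3

Let $s<t$ and $A_t>0$. All iterates lie in the ball, and $A_t(w_t-w_s)=\sum_{s<r\le t}\alpha_r(z_r-w_s)$. Hence $\|w_t-w_s\|\le2R(A_t-A_s)/A_t$. Since $A_t-A_s\le3c_t^2(c_t-c_s)$,

$$
\frac{A_t-A_s}{2L_i}\|\nabla J_i(w_t)-\nabla J_i(w_s)\|^2\le2L_iR^2\frac{(A_t-A_s)^3}{A_t^2}\le54L_iR^2(c_t-c_s)^3. \tag{15}
$$

The outer inequality is trivial when $A_t=0$. By hypothesis, the summand for $I$ in (6) is at most $(A_t-A_s)\|\delta_I\|^2/(2L_I)$. Taking $v=w^\star$ and $A_0=0$ gives (7). ∎

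## Appendix D: Proof of Theorem 1

We repeatedly use $\alpha_r\le3c_r^2a_r$.

*Part (a).* If $a_t>0$, then $M_i\le9L_ia(I_i(t))^2$ after step 2. By (4), $\sum_iM_i\le9V$, so the parameters are admissible. For a gap $I=(s,t]$ with $a(I)>0$,

$$
L_I\rho_I\le\sum_{r\in I}\frac{c_r^4a_r}{a(I)}\le c_t^4\le A_t,
$$

because $c_t\le c_T=1$. Other gaps have $\rho_I=0$. Lemma 3 bounds the error by $(4.5+54)R^2V$.

*Part (b).* Write $\epsilon_i=(NL_i)^{-1/2}$. After step 2, relation (3) and the Cauchy–Schwarz inequality give

$$
\sum_iM_i\le9\lambda c_t\sum_iL_i\theta_{i,t}(\theta_{i,t}+\epsilon_i)\le18\lambda c_t.
$$

The parameters are therefore admissible. For a gap $I=(s,t]$ of agent $i$, relation (3) also gives $a(I)\le L_i^{-1/2}$. Comparing a sum with an integral,

$$
L_i\rho_I\le\frac{c_t^3}\lambda\sum_{r\in I}\frac{a_r}{\theta_{i,r}+\epsilon_i}\le\frac{c_t^3}\lambda\ln\Big(1+\frac{a(I)}{\epsilon_i}\Big)\le A_t.
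$$

The claim follows from (7) and (5). The parameters do not depend on $T$.

*Part (c).* For a gap $I=(s,t]$, let $I^-=(s',s]$ be the preceding gap of the same agent, and let $I^+=I^-\cup I$. For a first gap, take $s'=s=0$ and $\delta_{I^-}=0$. The inequality $(x+y)^3\le4(x^3+y^3)$ gives, for all $a\ge0$,

$$
\sum_IL_I\,a(I^+)^3\le8\sum_IL_I\,a(I)^3. \tag{16}
$$

During $I$, the newest available gradient is $\nabla J_i(w_{s'})$. Use it as the stored gradient, and settle the account of $I$ when $\nabla J_i(w_t)$ arrives, one appearance later. Each agent then has at most two open accounts, and $\Delta_I=\delta_I+\delta_{I^-}$. The proof of Lemma 2 does not depend on when an account is settled, so (6) still holds.

Multiply the deposits by four, so that the calculations above give $L_I\rho_I\le A_t/4$. Then

$$
\frac{\rho_I}2\|\Delta_I\|^2\le\frac{A_s}{4L_I}\|\delta_I\|^2+\frac{A_{s'}}{4L_I}\|\delta_{I^-}\|^2+\frac{A_t-A_{s'}}{8L_I}\|\Delta_I\|^2.
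$$

After summation, the first two terms are absorbed by the negative terms in (6). Applying (15) and (16) to the third shows that (7) holds with $108$ in place of $54$. It remains to choose admissible weights.

For a known schedule, let $p$ minimize (1) and put $W_t=\sum_iL_i\,p(I_i(t)^+)^2$. By (16), $\sum_tp_tW_t\le8V$. Set $a_t=p_t$ if $W_t\le16V$, and $a_t=0$ otherwise. Markov's inequality gives $1/2\le c_T\le1$. When $a_t>0$, the open accounts hold mass at most $36W_t$, so $\Gamma_t=576V$ is admissible. The error is $O(R^2V)$.

For an unknown schedule, let $\theta^+_{i,t}$ be the clock time elapsed since the left endpoint of $I_i(t)^+$. Define the clock by $\sum_iL_i(\theta^+_{i,t})^2=1$, but retain $\theta_{i,t}\le\theta^+_{i,t}$ in the deposits. The open accounts hold mass at most

$$
36\lambda c_t\sum_iL_i\theta^+_{i,t}(\theta^+_{i,t}+\epsilon_i)\le72\lambda c_t,
$$

which we take as $\Gamma_t$. The first inequality in (5) remains valid. By (16), the argument in (11) now gives $1\le V^{1/3}(24c_T)^{2/3}$. The error is $O(\lambda R^2/c_T^2)=O(\lambda R^2V)$. ∎

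## Appendix E: Proof of Lemma 4

Let $v_t=\max\{u_T,\min_{r\le t}u_r\}$ and $a_t=v_{t-1}-v_t$. Then $a\ge0$ and $\sum_ta_t=u_0-u_T$.

If $a_t>0$, then $[v_t,v_{t-1}]\subseteq[u_t,u_{t-1}]$. By convexity, (9) holds for every $y$ in this interval. Integrate over the interval and sum over $t$. A gap $I$ contributes $L_I$ times the integral of $\chi(y-b_I)$ over an interval of length $a(I)$. Since $\chi$ is even and convex, this integral is smallest when the interval is centered at $b_I$. ∎

## Appendix F: Proof of Lemma 5

Fix the random seed of the method, and draw the orthonormal columns $U_0,\ldots,U_T$ uniformly. Let $Q$ bound the norms of the queries and the output. By projecting, we may assume that this bound holds for all possible sequences of answers.

Consider a *truncated run*, in which each $i\in S_t$ answers after deleting its blocks that lie in $\{t,\ldots,T\}$. Its remaining terms involve only $U_0,\ldots,U_t$. By induction, a query $w$ in round $t$ of this run is a function of $U_0,\ldots,U_{t-1}$. The same holds for the output, with $t=T$.

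Given those columns, each $U_r$ with $r\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t$. Therefore

$$
\mathbb E\sum_{r\ge t}\langle U_r,w\rangle^2\le\frac{(T+1)Q^2}{d-T}.
$$

For large $d$, Markov's inequality and a union bound show that all these sums are at most $\eta^2$ with probability at least $1-\eta$. On this event, every deleted term has zero value and zero gradient at the corresponding query. The true run then coincides with the truncated run, and $|x_T|\le\eta$. Averaging over the seed yields a fixed $U$ with the required property.

With local steps there are two cases for an agent $i\in S_t$:

- If it holds a block containing $\{t-1,t\}$, each of its blocks lies in $\{0,\ldots,t\}$ or $\{t+1,\ldots,T\}$.
- Otherwise, each of its blocks lies in $\{0,\ldots,t-1\}$ or $\{t,\ldots,T\}$.

In either case, delete the blocks in the second range. All local queries of this agent are then functions of the columns in the first range, and the same probability estimate applies to the columns in the second. The answers of round $t$ still involve only $U_0,\ldots,U_t$. ∎

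## Appendix G: Proof of Theorem 2

We first record two facts about the flattening in Lemma 5.

First, $(\sqrt{D_K}-\eta)_+^2$ is the squared distance from an orthogonal projection of $(x_t)_{t\in K}$ to a ball. It is convex and has a $2$-Lipschitz gradient, as does $D_K$. If each coordinate occurs in at most two such terms of agent $i$, the factor $L_i/4$ therefore ensures Assumption 1.

Second, flattening lowers each term by at most $2\eta\|x\|$.

*One query per appearance.* Use the closed gaps as blocks, with $\sum_tm_t=R^2$ and $\sigma_i=\frac{L_i}4m_0(u_0-1)^2$. Each coordinate occurs in at most two terms of each agent, counting the source. The risk is nonnegative and vanishes at $u\equiv1$, where $\|x\|=R$. This remains true after flattening. Moreover,

$$
\min_{x:\,x_T=0}J(x)=\frac14\min_{u,b:\,u_T=0}\ \sum_{t=0}^Tm_t\,q_t(u,b), \tag{17}
$$

where

$$
q_t(u,b)\triangleq\sum_{I:\,t\in\bar I}L_I(u_t-b_I)^2+\mathbb 1\{t=0\}\,L(u_0-1)^2.
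$$

We claim that $q\triangleq\max_tq_t\ge V/20$ whenever $u_T=0$. Since $V\le L$, the source term gives $|1-u_0|\sqrt V\le\sqrt q$, which settles the case $u_0\le0$.

Suppose $u_0>0$. Both $t-1$ and $t$ belong to $\bar I_i(t)$, so (9) holds with $\chi(y)=y^2$. Lemma 4 and (1) give

$$
\frac{Vu_0^3}{12}\le\frac1{12}\sum_IL_I\,a(I)^3\le q\,u_0.
$$

Hence $\sqrt V\le(u_0+|1-u_0|)\sqrt V\le(\sqrt{12}+1)\sqrt q$, which proves the claim.

The sum in (17) is linear in $m$ and convex in $(u,b)$, and $m$ ranges over a compact simplex. By Sion's minimax theorem [22], some $m\ge0$ makes the right side of (17) at least $R^2V/80$. Since $q_t\ge0$, mixing this $m$ with a small multiple of the uniform vector makes all masses positive at an arbitrarily small relative loss.

Now apply Lemma 5. With probability at least $1-\eta$, the error of the output is at least the value (17) minus $O(\eta)$, where the constant does not depend on $d$. Taking $\eta$ small proves $\mathcal E(S)\ge R^2V/100$.

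*Local steps.* Divide the agents into an even group and an odd group, each of total smoothness at least $L/3$. If some $L_i\ge L/3$, that agent can form one group. Otherwise, add agents to one group until its total first reaches $L/3$.

Give each agent the interiors $\{s+1,\ldots,t-1\}$ of its gaps $(s,t]$. As in [20], also give the link $\{t-1,t\}$ to every agent in the group with the parity of $t$. Only the even group keeps its source terms. Each coordinate again occurs in at most two terms of an agent, and both conditions of Lemma 5 hold.

Define $q_t$ for these blocks so that (17) holds, and again let $q=\max_tq_t$. The links and the source give

$$
|u_t-u_{t-1}|\le2\sqrt{3q/L},\qquad |1-u_0|\sqrt V\le\sqrt{3q}.
$$

For a gap consisting of the single round $t$, define $b_I=u_t$. Any other gap containing $t$ has $t-1$ or $t$ in its interior. For each $t$ we can thus choose $r_i\in\{t-1,t\}$ such that $\sum_iL_i(u_{r_i}-b_{I_i(t)})^2\le2q$.

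By Minkowski's inequality, (9) holds with $(\sqrt2+2\sqrt3)^2q\le25q$ on the right side. When $u_0>0$, Lemma 4 now gives $u_0\sqrt V\le\sqrt{300q}$. In all cases it follows that $V\le363q$. The preceding argument then yields any bound below $R^2V/1452$. ∎

## Appendix H: Proof of Theorem 3

Note that $\phi'(b)=e^b+e^{-b}-2=(e^b-1)(1-e^{-b})$.

*Upper bound.* The maximum in (10) is attained because $\phi$ grows faster than linearly. A maximizer satisfies $\sum_iL_i\phi'(a(I_i(t)))=\nu$ whenever $a_t>0$. Run AGDC without projection, using

$$
A_t=e^{a_1+\cdots+a_t},\qquad \Gamma_t=\nu A_t,\qquad d_{i,t}=L_i\alpha_t\big(e^{a(I_i(t))}-1\big).
$$

If $a_t>0$, then after step 2

$$
\sum_iM_i=\sum_iL_i\big(A_t-A_{\ell_i(t)}\big)\big(e^{a(I_i(t))}-1\big)\le A_t\sum_iL_i\phi'\big(a(I_i(t))\big)=\Gamma_t.
$$

The parameters are therefore admissible. For $I=(s,t]$ we have $\alpha(I)=A_s(e^{a(I)}-1)$, so $\rho_I\le A_s/L_I$. The last sum in (6) is thus nonpositive.

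Let $v$ minimize $J_\nu$. Then $\frac\nu2\|v\|^2\le J_\nu(0)-J_\nu(v)$. Since $A_0=1$, inequality (6) bounds the relative error by $2/A_T\le2e^{-\Lambda}$.

*Lower bound.* Let $\kappa_I=L_I/(2\nu)$. For real variables $\xi_0,\ldots,\xi_T$ and $\{\zeta_I\}$, define the nonnegative convex functions

$$
q_t(\xi,\zeta)\triangleq\sum_{I:\,t\in\bar I}\kappa_I\,\phi'(\xi_t-\zeta_I).
$$

Suppose that all $q_t\le1$ and $\xi_0>\xi_T$. Lemma 4, with $\chi=\phi'$ and $q=2\nu$, provides $a\ge0$ such that

$$
\frac1\nu\sum_IL_I\,\phi\big(a(I)/2\big)\le\sum_ta_t=\xi_0-\xi_T.
$$

The power series of $\phi$ gives $\phi(b/2)\le\phi(b)/8$ for $b\ge0$. Substituting $a/4$ into (10) therefore shows that $\xi_0-\xi_T\le8\Lambda$.

The constraints $q_t\le1$ hold strictly at the origin. By Lagrangian duality under Slater's condition, there are multipliers $m_t^\ast\ge0$ with

$$
\xi_0-\xi_T\le8\Lambda+\sum_tm_t^\ast\big(q_t(\xi,\zeta)-1\big)\qquad\text{for all }\xi,\zeta. \tag{18}
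$$

Evaluating at the origin gives $\sum_tm_t^\ast\le8\Lambda$. Choose masses $m_t>m_t^\ast$ with $m_T=m_T^\ast+1$ and $\sum_t(m_t-m_t^\ast)=2$.

Use (8) with the closed gaps as blocks and with $\sigma_i=-\nu u_0/N$. The minimizer $u$ of $J_\nu$ and its block means $b_I$ satisfy

$$
m_tu_t+\sum_{I:\,t\in\bar I}\kappa_Im_t(u_t-b_I)=\mathbb 1\{t=0\},\qquad \sum_{t\in\bar I}\kappa_Im_t(b_I-u_t)=0.
$$

The matrix of this system is the Laplacian of a connected weighted graph plus a nonzero nonnegative diagonal matrix. Its inverse has positive entries, so all $u_t$ and $b_I$ are positive.

Divide the equations by $u_t$ and $b_I$, respectively, and add them. With $\xi_t=\ln u_t$ and $\zeta_I=\ln b_I$, this gives

$$
\sum_tm_t(1-q_t)=1/u_0.
$$

It follows that $u_0\ge1/(8\Lambda+2)$. It also follows that

$$
\sum_tm_t^\ast(q_t-1)=-\frac1{u_0}+\sum_t(m_t-m_t^\ast)(1-q_t)\le2.
$$

By (18), $u_T\ge u_0e^{-8\Lambda-2}$.

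The initial error is $\nu u_0/2$. By strong convexity, a point with $x_T=0$ has error at least $\nu m_Tu_T^2/2$. Since $m_T\ge1$, its relative error is at least

$$
\frac{u_T^2}{u_0}\ge\frac{e^{-16\Lambda-4}}{8\Lambda+2}\ge\frac12e^{-20\Lambda-4}.
$$

Finally, apply Lemma 5. The norm $\|\nabla J(0)\|=\nu/\sqrt{m_0}$ does not depend on $d$ or $\eta$, so the queries are bounded as required. Components of $w$ outside the range of $U$ only increase the regularizer. Flattening lowers the risk by $O(\eta\|x\|)$, so its effect on the minimum value and on bounded outputs vanishes as $\eta\to0$. Since $\frac12e^{-4}>e^{-5}$, the claim follows for small $\eta$. ∎

## Appendix I: Proof of Corollaries 1 and 2

If agent $i$ has at most $K_i$ gaps, Jensen's inequality gives

$$
V\ge\sum_iL_i/K_i^2. \tag{19}
$$

*Corollary 2.* Place the appearances of agent $i$ at the instants $k/K_i$, for $0\le k<K_i$. Let the distinct instants be the rounds, with round $T$ at instant $1$, and let $p_t$ be the time between rounds $t-1$ and $t$. This attains equality in (19), and Theorem 1(a) gives the upper bound.

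Conversely, any fixed order of queries becomes a schedule after a full round is prepended. Agent $i$ then has at most $K_i+1\le2K_i$ gaps. Theorem 2 and (19) give the lower bound.

*Corollary 1.* Spend $\max_i\tau_i$ seconds collecting the gradients at the origin. During the remaining $H'\ge H/2$ seconds, contact agent $i$ every $\tau_i$ seconds to collect its result and hand it the current iterate. This is a known schedule with late replies. Weights proportional to elapsed time give $p(I)\le\tau_i/H'$, and hence $V\le\sum_iL_i\tau_i^2/H'^2$. Theorem 1(c) gives the upper bound.

For the lower bound, consider the schedule in which agent $i$ appears at all multiples of $\tau_i$ in $[0,H)$. It can simulate any timed method. A query started at time $s$ is submitted at the multiple of $\tau_i$ that lies in $[s,s+\tau_i)$, and its answer is withheld from the simulated method until time $s+\tau_i$. Every answer needed to form a query has then been obtained in a strictly earlier round.

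Agent $i$ has $\lceil H/\tau_i\rceil\le2H/\tau_i$ gaps in this schedule. Theorem 2 and (19) complete the proof. ∎

## References

[1] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optimization*, vol. 18, 2007.

[2] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM J. Optimization*, vol. 27, 2017.

[3] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," *J. Machine Learning Research*, vol. 24, 2023.

[4] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," in *Proc. ICML*, 2018.

[5] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

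[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[7] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Computational Optimization and Applications*, vol. 82, 2022.

[8] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv preprint, 2024.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[10] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Proc. ALT*, 2020.

[11] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[12] M. Even, "Stochastic gradient descent under Markovian sampling schemes," in *Proc. ICML*, 2023.

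[13] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[14] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *Proc. ICLR*, 2025.

[15] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optimization*, vol. 28, 2018.

[16] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proc. ICML*, 2019.

[17] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," in *Proc. ICML*, 2020.

[18] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey, "Online learning with optimism and delay," in *Proc. ICML*, 2021.

[19] J. Zhang and P. Jaillet, "Multi-timescale gradient sliding for distributed optimization," arXiv preprint, 2025.

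[20] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[21] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. STOC*, 2017.

[22] M. Sion, "On general minimax theorems," *Pacific J. Mathematics*, vol. 8, 1958.
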